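# Tight Bounds on the Number of Top-$K$ Rankings in Dot-Product Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The expressive power of a dot-product recommender can be measured by the number of top-$K$ rankings it can output over $n$ items embedded in $\mathbb R^d$. Ohsaka and Togashi bounded this number by $n^{\min\{K,2d\}}$ and showed that $n^{\Theta(d)}$ is attainable.

In this study, we determine the maximum up to a factor $2^{O(d)}$, simultaneously for all $n$, $K$, and $d$. For $K\ge d$, it is $2^{\pm O(d)}(n/K)^{\lfloor d/2\rfloor}(K^2/d)^{d-1}$, and unit vectors attain this bound. We then go beyond the maximum. In every fixed dimension, the number of rankings of *every* generic embedding is $K^{d-2}$ times its number of facets of level at most $\Theta(K)$, up to constant factors. This yields the exact order of growth for the least expressive generic embeddings and for random embeddings.

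## 1 Introduction

A dot-product model scores an item by the inner product of a user vector and an item vector, and displays the $K$ best items in order. Once the item vectors are fixed, only certain lists can ever be displayed. Ohsaka and Togashi [19] proposed counting these lists to explain why low-dimensional models give nondiverse recommendations. Their main theorem bounds the count by $n^{\min\{K,2d\}}$ and exhibits $n^{\Theta(d)}$ rankings of size $d$, one for each facet of a polytope. They asked for a finer analysis, particularly for $K\notin\{d,n\}$.

Sharper results are known in special cases. Cover [9] found the exact maximum for $K=n$; see also Padrol and Philippe [20]. For $K\le\lfloor d/2\rfloor$, neighborly polytopes [13] represent every ranking, and Wang et al. [24] use them in this way for unordered retrieval. In the plane, the problem amounts to counting $(\le K)$-sets, which Alon and Győri [1] bounded. Fan and Raichel [11] derive an $O(nK^3)$ bound for ordered nearest-neighbor lists in the plane, an instance of $d=3$. Their argument uses shallow cuttings [17] and, like the sampling method of Clarkson and Shor [8], extends to an upper bound in any fixed dimension. Representable rankings also appear as the vertices of lineup polytopes [5]. Recent studies of dense retrieval concern unordered sets with a margin [2, 25] or complete rankings [22].

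This leaves two questions: What is the maximum when $n$, $K$, and $d$ all vary? And what determines the count for a *given* embedding, which need not be extremal?

We answer the first question up to a factor $2^{O(d)}$ and the second in every fixed dimension. The fixed-dimensional upper bound on the maximum follows from the standard methods just mentioned. To our knowledge, the matching lower bound for general $K$ and $d$, the dependence on $d$, and the two-sided bound for every generic embedding are new.

## 2 Preliminary: Representable Rankings

Throughout, $d\ge2$, $n\ge d+1$, $1\le K\le n$, and $m\triangleq\lfloor d/2\rfloor$. An *embedding* is a list $V=(\mathbf v_1,\dots,\mathbf v_n)$ of distinct vectors in $\mathbb R^d$. A sequence $\pi$ of $K$ distinct items is a *representable ranking* if some query $\mathbf q\in\mathbb R^d$ satisfies
$$
\langle \mathbf q,\mathbf v_{\pi(1)}\rangle>\dots>\langle \mathbf q,\mathbf v_{\pi(K)}\rangle>\langle \mathbf q,\mathbf v_j\rangle\qquad\text{for all } j\notin\pi. \tag{1}
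$$
Perturbing $\mathbf q$ removes any remaining ties, so this agrees with the definition in [19]. Let $\mathsf{nperm}_K(V)$ be the number of representable rankings of size $K$, and let $N(n,K,d)$ be its maximum over all embeddings.

We call $V$ *generic* if, for every forest on $[n]$ with $d$ edges, the differences $\mathbf v_i-\mathbf v_j$ along its edges are linearly independent. This excludes the zeros of finitely many nonzero polynomials, so almost every embedding is generic. Genericity has two immediate consequences:

* **(G1)** No $d+1$ items lie on a hyperplane.
* **(G2)** If the classes of equally scored items under $\mathbf q\ne\mathbf 0$ have sizes $b_1,b_2,\dots$, then $\sum_i(b_i-1)\le d-1$.

A *threshold function* is a nonzero affine function $x(\mathbf v)=\langle\mathbf q,\mathbf v\rangle-t$, identified with $(\mathbf q,t)\in\mathbb R^{d+1}$. We write $x(i)\triangleq x(\mathbf v_i)$ and $Z(x)\triangleq\{i:x(i)=0\}$. The *level* of $x$ is the number of items with $x(i)>0$.

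A *$j$-facet* is a threshold function of level $j$ with $|Z(x)|=d$, taken up to positive scaling. A *$(\le k)$-facet* is a $j$-facet with $j\le k$, and $E_k=E_k(V)$ denotes the number of these. In particular, $E_0$ counts the facets of the convex hull.

## 3 Motivating Observation

Three small examples suggest what a general answer should look like.

**The convex hull is not enough.** Add $d+1$ items whose convex hull encloses $V$. The new hull has only $d+1$ facets, yet there are at least $\mathsf{nperm}_K(V)$ rankings of size $K+d+1$. Facets of positive level must therefore be taken into account.

**In the plane, shallow facets give the exact count.** Rotate a query around a generic planar embedding. The top-$K$ list changes exactly when two items tie with fewer than $K$ items above them. Hence $\mathsf{nperm}_K(V)=E_{K-1}$. In higher dimensions, $d-1$ disjoint pairs can tie simultaneously at different scores, and no single facet records such an event.

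**Genericity matters.** The vertices of a regular $n$-gon satisfy (G1) and have $E_{K-1}=nK$ for $K<n$. However, their chords have only $n$ directions, so they represent at most $2n$ rankings of any size.

## 4 Theoretical Investigation

We summarize our two results here. Appendix A contains the formal statements and complete proofs.

**Determining the Maximum Number of Rankings (cf. Appendix A.1).** The maximum passes through three regimes as $K$ grows.

**Theorem 4.1** (informal; see Theorem A.1). *Up to a factor $2^{O(d)}$,*
$$
N(n,K,d)\approx
\begin{cases}
n!/(n-K)! & \text{if } K\le m,\\
n^m\,d^{K-m} & \text{if } m<K<d,\\
(n/K)^m\,(K^2/d)^{d-1} & \text{if } K\ge d.
\end{cases}
$$
*In particular, $N(n,K,d)=\Theta\big(n^{\lfloor d/2\rfloor}K^{2d-2-\lfloor d/2\rfloor}\big)$ for fixed $d$ and all $d\le K\le n$.*

For short lists, the exponent of $n$ therefore stops at $\lfloor d/2\rfloor$, whereas the bound of [19] allows $2d$. The order $n^{2d-2}$ of complete rankings is reached only when $K$ is proportional to $n$. The lower bounds use unit vectors, so the theorem also holds for cosine similarity.

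**Mechanism behind the Number of Rankings (cf. Appendix A.2).** Ohsaka and Togashi showed that each facet of the convex hull yields a ranking. Replacing these facets by shallow facets turns their inequality into a two-sided estimate.

**Theorem 4.2** (informal; see Theorems A.2 and A.6). *There is $c_d>0$ such that every generic embedding satisfies, for $2d\le K\le n$,*
$$
c_d\,K^{d-2}\,E_{\lfloor K/2\rfloor}\ \le\ \mathsf{nperm}_K(V)\ \le\ 2^{7d}\,K^{d-2}\,E_{2K}.
$$

The lower bound is the harder direction. We show that shallow facets come in many disjoint bundles, each spanned by $d$ large groups of items. A fixed-point argument then lets us prescribe how the groups interleave at the top of the list, and different prescriptions give different rankings.

**Example 4.3.** For fixed $d$ and $d\le K\le n$, Corollaries A.7 and A.8 give the following orders of growth.

| Embedding | Number of top-$K$ rankings |
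|---|---|
| Least expressive generic embedding | $\Theta(K^{2d-2})$ |
| Independent Gaussian vectors, in expectation | $\Theta\big(K^{2d-2}\log^{(d-1)/2}(2n/K)\big)$ |
| Independent uniform unit vectors, in expectation | $\Theta(nK^{2d-3})$ |
| Any generic neighborly embedding | $\Theta(n^mK^{2d-2-m})$ |

By the last row, *every* generic set of $n$ unit vectors in $\mathbb R^3$ has $\Theta(nK^3)$ rankings.

## 5 Discussion and Future Direction

**Dependence on the Dimensionality.** Theorem 4.1 determines $N(n,K,d)^{1/d}$ up to absolute constants, which we have not optimized. The constant $c_d$ in Theorem 4.2 is much weaker, because it passes through a density theorem for semi-algebraic hypergraphs [12]. We do not know whether one can take $c_d=2^{-O(d)}$.

**Robust Rankings.** We count a ranking even if its region of queries is very thin. Requiring a score margin changes the problem substantially for unordered retrieval [2, 25]. An analogue of Theorem 4.2 with a margin would be of interest.

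## 6 Conclusion

We determined the maximum number of top-$K$ rankings of a dot-product model up to a factor $2^{O(d)}$ over the whole parameter range. In fixed dimension, we also showed that shallow facets govern the count for every generic embedding. Consequently, generic embeddings with the same $n$, $K$, and $d$ can differ in expressive power by a factor of order $(n/K)^{\lfloor d/2\rfloor}$, and by no more, when $K\ge d$.

## A Formal Statements and Proofs

### A.1 Maximum Number of Representable Rankings

For $K>m$, define
$$
M(n,K,d)\triangleq
\begin{cases}
n^m d^{K-m} & \text{if } m<K<d,\\
(n/K)^m(K^2/d)^{d-1} & \text{if } d\le K\le n.
\end{cases}
$$

**Theorem A.1.** *If $K\le m$, then $N(n,K,d)=n!/(n-K)!$. If $K>m$, then*
$$
2^{-6d}M(n,K,d)\le N(n,K,d)\le 2^{12d}M(n,K,d).
$$
*All lower bounds are attained by unit vectors.*

The upper bound rests on an estimate for individual embeddings.

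**Theorem A.2.** *If $V$ is generic and $d\le K\le n$, then $\mathsf{nperm}_K(V)\le2^{7d}K^{d-2}E_{2K}$.*

We use the following known facts. For $r\ge d+1$, the cyclic $d$-polytope with $r$ vertices is simplicial and *neighborly*: any $m$ vertices form a face [13]. It can be realized with all vertices on the unit sphere [14]. Like every simplicial neighborly $d$-polytope with $r$ vertices, it has
$$
\varphi(r)=\binom{r-\lceil d/2\rceil}{m}+\binom{r-m-1}{\lceil d/2\rceil-1}
$$
facets, and no $d$-polytope with at most $r$ vertices has more [18]. Since $\lceil d/2\rceil\le r/2$,
$$
(r/d)^m\le\varphi(r)\le2\binom rm. \tag{2}
$$

We first show that every threshold function has many facets nearby. The proof combines a walk through an arrangement, in the spirit of Chazelle and Welzl [6], with random sampling [8]. In Claims A.3 and A.4, $V$ is generic.

**Claim A.3.** *Let $d\le w\le n$ be an integer and $p=d/w$. Let $x$ be a threshold function of level at most $k$ that is nonnegative on a set $B$ of items. Let $\mathcal F$ be the set of $(\le k+w)$-facets that are nonnegative on $B$ and vanish on $B\cap Z(x)$. Then*
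$$
\sum_{y\in\mathcal F}p^{|Z(y)\setminus B|}\ge\frac12 .
$$

*Proof.* We move a point $y$ on the unit sphere of $\mathbb R^{d+1}$, starting from $x/\|x\|$. We maintain a set $P$ of *pinned* items on which $y$ vanishes, initially $B\cap Z(x)$. Items of $B$ are *accepted* in advance. Every other item is permanently accepted or rejected when it is first examined. The decision uses the next coin of an infinite sequence of independent coins, each accepting with probability $p$.

At the current point, examine the unpinned items of $Z(y)$ one by one, and pin the accepted ones. Stop as soon as $|P|=d$. Otherwise, move along a great circle in $L_P\triangleq\{y:y(i)=0\text{ for all }i\in P\}$ to the next point where an unpinned item vanishes, and repeat.

The directed circle is changed only when $P$ grows. By (G1), $\dim L_P\ge2$ and no unpinned item vanishes identically on $L_P$. We can thus choose the circle so that every unpinned item vanishes at exactly two of its points. If a full turn produces no new pin, the walk *aborts*.

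A binomial distribution with integer mean has that mean as its median [15]. Hence, with probability at least $1/2$, at least $d$ of the first $w$ coins accept. Assume this event. The walk stops no later than the $d$-th accepting coin, so it rejects at most $w-d$ items. It does not abort, because an abort leaves more than $n-d\ge w-d$ unpinned items, all of them rejected.

An item of $B$ is pinned as soon as it vanishes, so it never becomes negative. An item that is positive at the end but not at the start vanished on the way, so it was rejected. The walk therefore ends in $\mathcal F$.

Finally, the walk can end at a given $y$ only if all items of $Z(y)\setminus B$ are accepted. Tossing one coin per item in advance gives the same process, so this has probability at most $p^{|Z(y)\setminus B|}$. Summing over $y\in\mathcal F$ proves the claim. ∎

**Claim A.4.** *Let $d\le K\le n$. The number of $b$-element sets on which some threshold function of level at most $K$ is nonnegative is at most $2(2e^2)^d(K/d)^{b-d}E_{2K}$.*

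*Proof.* Apply Claim A.3 with $k=w=K$ to each such set $B$, and sum. The number of sets is at most
$$
2\sum_y\sum_B p^{|Z(y)\setminus B|},
$$
where $y$ ranges over the $(\le2K)$-facets and $B$ over the $b$-sets on which $y\ge0$. We have $|Z(y)\setminus B|=d-b+|B\setminus Z(y)|$. There are at most $2^d$ choices of $B\cap Z(y)$, and $B\setminus Z(y)$ is a subset of the at most $2K$ positive items. The inner sum is thus at most $p^{d-b}2^d(1+p)^{2K}\le p^{d-b}(2e^2)^d$. ∎

*Proof of Theorem A.2.* Let $\pi$ be representable. The weak forms of the inequalities (1) define a full-dimensional polyhedral cone, which contains no line by (G1). Choose $\mathbf q$ on an extreme ray of this cone. Then $d-1$ linearly independent inequalities are tight at $\mathbf q$, and the pairs of items they compare form a forest. By (G2), the nontrivial components of this forest are exactly the tie classes of $\mathbf q$ of size at least two.

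Let $B$ be the union of these classes and $r$ their number. Then $1\le r\le d-1$ and $b\triangleq|B|=d-1+r$. Every item of $B$ scores at least as high as $\pi(K)$, so $B$ is counted by Claim A.4.

Order each class as in $\pi$, with items outside $\pi$ placed last. The classes determine the direction of $\mathbf q$ up to sign, and this direction together with the orders determines $\pi$. The number of ways to split $B$ into $r$ internally ordered classes of size at least two is
$$
\frac{b!}{r!}\binom{d-2}{r-1}\le(2d)^{d-1}\binom{d-2}{r-1}.
$$
Summing over $r$ and using $b-d\le d-2$, we obtain
$$
\mathsf{nperm}_K(V)\le 2\cdot(2d)^{d-1}2^{d-2}\cdot2(2e^2)^d\Big(\frac Kd\Big)^{d-2}E_{2K}
=\frac d2(8e^2)^dK^{d-2}E_{2K}.
$$
This is at most $2^{7d}K^{d-2}E_{2K}$. ∎

*Proof of Theorem A.1.* **Upper bounds.** The case $K\le m$ is trivial. Representable rankings survive small perturbations of $V$, so we may assume that $V$ is generic.

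Let $K\ge d$. We use the Clarkson–Shor argument [8], keeping track of $d$. Sample each item independently with probability $p=d/(2K)\le1/2$. A $(\le2K)$-facet becomes a $0$-facet of the sample with probability at least $p^d(1-p)^{2K}\ge p^d4^{-d}$. By (2), a sample of size $r$ has at most $2\binom rm$ $0$-facets; this is also true for $r\le d$. Taking expectations gives $E_{2K}\,p^d4^{-d}\le2\binom nmp^m$. Since $\binom nm\le(3en/d)^m$,
$$
E_{2K}\le2\cdot8^d\Big(\frac{3e}2\Big)^m\Big(\frac nK\Big)^m\Big(\frac Kd\Big)^d\le2^{5d}\Big(\frac nK\Big)^m\Big(\frac Kd\Big)^d. \tag{3}
$$
Theorem A.2 now yields the upper bound.

Let $m<K<d$. Every representable ranking of size $K$ extends to one of size $d$. By Claim A.4 and (3), the latter rankings have at most $2(2e^2)^dE_{2d}\le2^{10d}(n/d)^m$ underlying sets. Each such set contains at most $d^K$ sequences of length $K$, which gives the upper bound.

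**Lower bounds for $K<d$.** Use the vertices of an inscribed cyclic polytope with $n$ vertices. The vertices of a facet are affinely independent, so perturbing its outer normal puts them at the top in any prescribed order. This settles $K\le m$.

For $m<K<d$, every $m$-set lies in a $K$-subset of some facet. There are hence at least $\binom nm/\binom Km$ such $K$-subsets. As $K>d/2$, the number of rankings is at least
$$
K!\,2^{-K}\binom nm\ge\Big(\frac d{4e}\Big)^K\Big(\frac nd\Big)^m\ge2^{-6d}M(n,K,d).
$$

**Lower bound for $K\ge d$.** Put $s=\max\{1,\lfloor K/(2d)\rfloor\}$ and $r=\lfloor n/s\rfloor$. Then
$$
\frac K{4d}\le s\le\frac Kd,\qquad r\ge d+1,\qquad r\ge\frac{nd}{2K}.
$$
Divide the items into $r$ clusters of size $s$, adding the fewer than $s$ leftover items to the first cluster. Any $d$ clusters contain at most $ds+s-1\le K$ items.

Take an inscribed cyclic polytope with vertices $\mathbf p_1,\dots,\mathbf p_r$. Let $\mathbf q_F$ be an outer normal of its facet $F$, which we identify with a $d$-subset of $[r]$. For $i\in F$, the vector $\mathbf q_F$ is not parallel to $\mathbf p_i$, because a tangent hyperplane contains only one point of the sphere. We can thus choose $\mathbf w_i\perp\mathbf p_i$ such that $\lambda_{F,i}\triangleq\langle\mathbf q_F,\mathbf w_i\rangle\neq0$ for all $F\ni i$.

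Assign a real number $\xi_{i\alpha}$ to item $\alpha$ of cluster $i$ so that
$$
\lambda_{F,i}(\xi_{i\alpha}-\xi_{i\alpha'})\ne\lambda_{F,j}(\xi_{j\beta}-\xi_{j\beta'}) \tag{4}
$$
whenever $i,j\in F$ are distinct and $(\alpha,\beta)\ne(\alpha',\beta')$. This only requires avoiding finitely many hyperplanes. Embed the item at the normalization of $\mathbf p_i+\varepsilon\xi_{i\alpha}\mathbf w_i$, which is $\mathbf p_i+\varepsilon\xi_{i\alpha}\mathbf w_i+O(\varepsilon^2)$.

Fix $F$ and real shifts $(t_i)_{i\in F}$. By affine independence, there is $\mathbf u$ for which $\langle\mathbf u,\mathbf p_i\rangle-t_i$ is constant over $i\in F$. For small $\varepsilon>0$, the query $\mathbf q_F+\varepsilon\mathbf u$ ranks the clusters of $F$ above all others. It gives their items the scores
$$
\text{const}+\varepsilon\,(t_i+\lambda_{F,i}\xi_{i\alpha})+O(\varepsilon^2).
$$
Consequently, every strict order of the numbers $t_i+\lambda_{F,i}\xi_{i\alpha}$ that arises for some shifts is a prefix of a representable ranking of size $K$. There are finitely many facets and orders, so one $\varepsilon$ works for all of them. Different facets give different rankings, because the first $d$ clusters to appear identify $F$.

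To count the orders, insert the clusters of $F$ one at a time. An attainable order of the first $j$ clusters is realized by an open set of shifts. By (4), we can choose these shifts so that, as the next shift runs through $\mathbb R$, all ties between an old item and a new item occur at distinct times. There are at least $js^2$ such times, so the order has more than $js^2$ extensions. Each facet thus contributes at least $(d-1)!\,s^{2d-2}$ rankings.

By (2) and $(d-1)!\ge(d/e)^{d-1}$, the total is at least
$$
\Big(\frac n{2K}\Big)^m\Big(\frac de\Big)^{d-1}\Big(\frac K{4d}\Big)^{2d-2}
=\frac{M(n,K,d)}{2^m(16e)^{d-1}}\ge2^{-6d}M(n,K,d). \qquad∎
$$

**Remark A.5.** The formal lower bound in [19] reads $N(n,d,d)\ge\binom n{\lceil d/2\rceil}$. By Theorem A.1, this fails for odd $d$ and large $n$: the correct exponent is $\lfloor d/2\rfloor$. The informal conclusion $n^{\Theta(d)}$ of that paper is unaffected.

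### A.2 Mechanism behind the Number of Rankings

In this subsection, $V$ is generic, and hidden constants may depend on $d$.

**Theorem A.6.** *For every $d\ge2$ there is $c'_d>0$ such that, for all integers $d\le K\le n$ and $0\le k\le K-d$,*
$$
\mathsf{nperm}_K(V)\ge c'_d\,\frac{(K-k)^{2d-2}}{K^d}\,E_k .
$$

Taking $k=\lfloor K/2\rfloor$ gives the lower bound in Theorem 4.2. We record two consequences.

**Corollary A.7.** *For $d\le K\le n$, the minimum of $\mathsf{nperm}_K(V)$ over generic embeddings is $\Theta(K^{2d-2})$.*

**Corollary A.8.** *Let $\psi:[1,\infty)\to(0,\infty)$ be nondecreasing with $\psi(2r)=O(\psi(r))$. Let $V$ be a deterministic or random generic embedding. Suppose that, for all $d+1\le r\le n$, the convex hull of a uniformly random $r$-subset of the items has $\Theta(\psi(r))$ facets in expectation. Then, for $d\le K\le n$,*
$$
\mathbb E[\mathsf{nperm}_K(V)]=\Theta\big(K^{2d-2}\psi(n/K)\big),
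$$
*with constants depending only on $d$, $\psi$, and the constants in the hypothesis.*

**Remark A.9.** The hypothesis holds with $\psi(r)=r$ for uniform unit vectors [4] and with $\psi(r)=\log^{(d-1)/2}(2r)$ for standard Gaussian vectors [21]. Both models are generic almost surely. It holds with $\psi(r)=r^m$ for the vertices of a generic neighborly polytope, by (2), since neighborliness passes to subsets. This gives the table in Example 4.3.

The proof of Theorem A.6 uses two claims and the following density theorem.

**Theorem A.10** (Fox, Pach, and Suk [12, Corollary 1.2]). *For all $d$, $t$, and $\varepsilon>0$, there is $\delta>0$ with the following property. Let $P_1,\dots,P_d\subset\mathbb R^d$ be finite, and let $T\subseteq\prod_iP_i$ satisfy $|T|\ge\varepsilon\prod_i|P_i|$. Suppose that $T$ is defined by a Boolean combination of $t$ polynomial inequalities, each of degree at most one in each of the $d$ points. Then there are $A_i\subseteq P_i$ with $|A_i|\ge\delta|P_i|$ and $\prod_iA_i\subseteq T$.*

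The sets $P_i$ may coincide, since translating copies apart preserves the hypothesis.

The first claim groups the shallow facets into few small simplices. It is a variant of shallow cuttings [17] and vertex-sensitive cuttings [10]. We prove it with the bottom-vertex triangulation [7] and backwards analysis [23]. Threshold functions are normalized here to lie on $S\triangleq\{x\in\mathbb R^{d+1}:\|x\|_1=1\}$.

**Claim A.11.** *Let $k\ge0$ and $8d(d+1)\le w\le n$ be integers. There are $O(E_{k+2w}/w^d)$ pairwise disjoint, relatively open simplices in $S$ that together contain at least half of the $(\le k)$-facets, and each of which has the following properties:*

1. *At most $w$ items vanish at some point of its closure.*
2. *Every point of its closure has level at most $k+w$.*

*Proof.* **The triangulation.** For $R\subseteq[n]$, cut $S$ by the coordinate hyperplanes and the hyperplanes $\{x:x(i)=0\}$ for $i\in R$. This gives a polytopal complex $\mathcal C_R$.

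Given $x\in S$, let $P_0$ be the face containing $x$ in its relative interior, and let $x_0$ be the lexicographically least point of $P_0$. Unless $P_0$ is a vertex, extend the segment from $x_0$ through $x$ until it leaves $P_0$, and repeat from the exit point. We obtain faces $P_0\supsetneq\dots\supsetneq P_j=\{x_j\}$ and affinely independent points $x_0,\dots,x_j$, where $j\le d$.

Let $\sigma_R(x)$ be the relative interior of the convex hull of these points. It contains $x$, and starting from any other point of it produces the same faces. The distinct simplices $\sigma_R(x)$ are therefore disjoint.

We need the following property:

> $(*)$ If $i\in R$ vanishes at no vertex of $\sigma_R(x)$, then $\sigma_{R\setminus\{i\}}(x)=\sigma_R(x)$.

Indeed, $i$ has a constant weak sign on $P_0$, so it is nonzero on the whole closed simplex. The two complexes thus agree near $x$, near each $x_h$, and near each exit point. In a convex set, being lexicographically least and being the exit point of a ray are both local properties. Hence the construction is unchanged.

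**Most facets lie in small simplices.** Put each item in $R$ independently with probability $\rho=8d(d+1)/w$, and fix a $(\le k)$-facet $x$. Say that an item *touches* $\sigma_R(x)$ if it vanishes at a vertex, and *crosses* it if it takes both signs at the vertices. By (G1), at most $d(d+1)$ items touch it.

Items of $R$ never cross $\sigma_R(x)$. So if $i$ crosses it, then $i\notin R$ and $\sigma_{R\cup\{i\}}(x)\ne\sigma_R(x)$. By $(*)$, $i$ then touches $\sigma_{R\cup\{i\}}(x)$. It follows that
$$
\sum_i\Pr[i\text{ crosses }\sigma_R(x)]\le\frac{1-\rho}{\rho}\sum_i\Pr[i\in R\text{ and }i\text{ touches }\sigma_R(x)]\le\frac{d(d+1)}\rho=\frac w8 .
$$
With probability at least $3/4$, at most $w/2+d(d+1)\le w$ items touch or cross $\sigma_R(x)$. In this case, call $x$ *good*. Its simplex has property 1. It also has property 2, because an item that is positive somewhere on the closure, but not at $x$, must vanish in between. By Markov's inequality, with probability at least $1/2$, at least half of the $(\le k)$-facets are good.

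**Counting the simplices.** The last vertex $x_j$ of the simplex of a good facet is a vertex of $\mathcal C_R$ of level at most $k+w$. At most $2d$ of the cutting hyperplanes pass through such a vertex. It therefore lies in $O(1)$ faces and is the last vertex of $O(1)$ simplices.

The vertex is determined by the signs of its coordinates and the set $B=Z(x_j)\cap R$. Consider all $b$-sets $B\subseteq[n]$ on which some threshold function of level at most $k+w$ vanishes; necessarily $b\le d$. By Claim A.3, each of them lies in $Z(y)$ for at least $\frac12(w/d)^{d-b}$ different $(\le k+2w)$-facets $y$. So there are at most $2\binom db(d/w)^{d-b}E_{k+2w}$ such sets, and each is contained in $R$ with probability $\rho^b$.

Summing over $b$, the expected number of simplices of good facets is $O(E_{k+2w}/w^d)$. With probability at least $2/3$, this number is at most three times its expectation. Since $1/2+2/3>1$, some $R$ meets both requirements. ∎

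The second claim extracts many rankings from one bundle of facets. For $z=(\mathbf z_1,\dots,\mathbf z_d)\in(\mathbb R^d)^d$, define the affine function
$$
\ell_z(\mathbf v)\triangleq\det\begin{pmatrix}1&\cdots&1&1\\ \mathbf z_1&\cdots&\mathbf z_d&\mathbf v\end{pmatrix},
$$
and let $\mathbf q(z)$ be its linear part. The function $\ell_z$ vanishes at every $\mathbf z_i$ and depends affinely on each $\mathbf z_i$. Below, we identify items with their vectors. The use of a fixed-point theorem on transversal hyperplanes follows Bárány, Hubard, and Jerónimo [3].

**Claim A.12.** *Let $A_1,\dots,A_d$ be sets of $s\ge8d^2$ items each. Suppose that $\ell_z$ is nonzero and has level at most $K$ for every $z\in\prod_i\operatorname{conv}(A_i)$. Then the $A_i$ are disjoint, and at least $(s^2/(80d^3))^{d-1}$ representable rankings of size $K$ contain at least $s/(16d)$ items from every $A_i$.*

*Proof.* An item shared by two of the sets would give $\ell_z=0$ for some $z$, so the sets are disjoint. Put $A=\bigcup_iA_i$, $h=s-d$, and $H=h(h+1)/2\ge s^2/8$.

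The *weight vector* of an ordering of $A$ assigns $h,h-1,\dots,1$ to its first $h$ items and $0$ to the others. Let $\Pi\subset\mathbb R^A$ be the convex hull of all weight vectors. For $\beta\in\Pi$, put $Y_i(\beta)=\sum_{a\in A_i}\beta_a$, so that $\sum_iY_i(\beta)=H$. We show that the totals $Y_i$ can be prescribed up to a bounded error.

**A fixed point.** Fix positive targets $\tau_1,\dots,\tau_d$ with sum $H+1$. On $\prod_i\operatorname{conv}(A_i)\times\Pi$, consider the set-valued map sending $(z,\beta)$ to all $(z',\beta')$ with
$$
\mathbf z_i'\in\operatorname*{argmax}_{\mathbf u\in\operatorname{conv}(A_i)}\,(Y_i(\beta)-\tau_i)\langle\mathbf q(z),\mathbf u\rangle,
\qquad
\beta'\in\operatorname*{argmax}_{\gamma\in\Pi}\sum_{a\in A}\gamma_a\langle\mathbf q(z),\mathbf v_a\rangle .
$$
The domain is compact and convex, the graph is closed, and the values are nonempty and convex. By Kakutani's theorem [16], there is a fixed point $(z,\beta)$.

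Write $\mathbf q=\mathbf q(z)$. It is nonzero, because $\ell_z$ is a nonzero function that has a zero. By the rearrangement inequality, $\beta$ is a convex combination of weight vectors of *compatible* orderings, meaning orderings of $A$ by nonincreasing score under $\mathbf q$.

Since the targets sum to $H+1$, some $i$ has $Y_i(\beta)<\tau_i$. Then $\mathbf z_i$ minimizes the score over $\operatorname{conv}(A_i)$, so $\ell_z\ge0$ on $A_i$. By (G1), at least $h$ items of $A_i$ are strictly positive. Hence
$$
\text{the first } h \text{ items of every compatible ordering satisfy } \ell_z>0. \tag{5}
$$
Suppose that $Y_j(\beta)>\tau_j$ for some $j$. Then $\mathbf z_j$ maximizes the score over $\operatorname{conv}(A_j)$, so $\ell_z\le0$ on $A_j$. By (5), $Y_j(\beta)=0<\tau_j$, a contradiction. Thus $Y_j(\beta)\le\tau_j$ for all $j$. Comparing sums, we also have $Y_j(\beta)\ge\tau_j-1$.

**From the fixed point to a ranking.** By (G2), at most $2(d-1)$ items are involved in ties under $\mathbf q$. Each changes position by at most $d-1$ between compatible orderings. The weight vector $\beta^*$ of any compatible ordering therefore satisfies
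$$
|Y_j(\beta^*)-\tau_j|\le2(d-1)^2+1\le2d^2\qquad\text{for all }j. \tag{6}
$$
Let $\pi$ be the top-$K$ ranking of a tie-free query sufficiently close to $\mathbf q$. This query orders $A$ compatibly. It also places the items with $\ell_z>0$, of which there are at most $K$, above all others. By (5), $\pi$ contains the first $h$ items of $A$. Hence $\pi$ determines a weight vector $\beta^*$ satisfying (6).

**Varying the targets.** Let each of $\tau_1,\dots,\tau_{d-1}$ range over a grid of spacing $5d^2$ in $[H/(2d),H/d]$. The remaining target then satisfies $\tau_d>H/d$. There are at least $(H/(10d^3))^{d-1}\ge(s^2/(80d^3))^{d-1}$ choices, and by (6) they give distinct rankings.

Finally, $H\ge8d^3$, so each of these rankings has $Y_i(\beta^*)\ge H/(2d)-2d^2\ge H/(4d)$ for all $i$. No weight exceeds $h$. The ranking thus contains at least $H/(4dh)\ge s/(16d)$ items of $A_i$. ∎

*Proof of Theorem A.6.* It suffices to treat the $k\in\{0,\dots,K-d\}$ that maximizes $(K-k)^{2d-2}E_k$. Put $g=K-k$.

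Call $(\pi,y)$ an *incidence* if $\pi$ is a representable ranking of size $K$, $y$ is a facet of any level, and all items of $Z(y)$ appear in $\pi$. A ranking belongs to at most $2\binom Kd\le K^d$ incidences. It is therefore enough to find $\Omega(g^{2d-2}E_k)$ incidences.

Every $(\le k)$-facet $y$ belongs to an incidence. Indeed, at most $k+d\le K$ items satisfy $y\ge0$, and a tie-free query close to the linear part of $y$ ranks them first. This settles the case where $g$ is bounded in terms of $d$. From now on, assume that $g$ is sufficiently large.

Put $w=\lfloor g/4\rfloor$. Then $k+2w\le K-g/2\le K-d$, so the choice of $k$ gives $E_{k+2w}\le4^{d-1}E_k$. Claim A.11 now provides at most $CE_k/w^d$ simplices, where $C$ depends only on $d$.

Call a simplex *rich* if it contains at least $w^d/(4C)$ of the $(\le k)$-facets. The other simplices contain at most $E_k/4$ such facets in total, so the rich ones contain at least $E_k/4$. By property 1, a single simplex contains at most $2\binom wd\le w^d$ facets. There are hence at least $E_k/(4w^d)$ rich simplices.

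Fix a rich simplex $\sigma$, and let $I$ be the set of at most $w$ items that vanish somewhere on it. Let $\hat\sigma=\{\lambda x:\lambda>0,\ x\in\sigma\}$, a convex cone that does not contain $0$. Define
$$
T=\{a\in I^d:\ell_a\in\hat\sigma\}.
$$
Swapping two entries of $a$ negates $\ell_a$. So every facet $y\in\sigma$ is a positive multiple of $\ell_a$ for some ordering $a$ of $Z(y)$. It follows that
$$
|I|^d\ge|T|\ge\frac{w^d}{4C}\ge\frac{|I|^d}{4C}.
$$
The cone $\hat\sigma$ is defined by $d+1$ linear equations and strict inequalities, and $\ell_a$ is affine in each entry of $a$. Theorem A.10 thus gives sets $A_1,\dots,A_d\subseteq I$ with $\prod_iA_i\subseteq T$, which we trim to a common size $s=\Omega(w)$.

For $z\in\prod_i\operatorname{conv}(A_i)$, the function $\ell_z$ is a convex combination of the functions $\ell_a$ with $a\in\prod_iA_i$. Hence $\ell_z\in\hat\sigma$, so it is nonzero and has level at most $k+w\le K$. As $g$ is large, $s\ge8d^2$, and Claim A.12 applies.

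We obtain $\Omega(w^{2d-2})$ rankings, each containing $\Omega(w)$ items from every $A_i$. Each of these rankings is incident to $\Omega(w^d)$ distinct facets $\ell_a$ that lie in $\sigma$. The simplices are disjoint, so incidences from different simplices are different. Their total number is at least
$$
\frac{E_k}{4w^d}\cdot\Omega(w^{2d-2})\cdot\Omega(w^d)=\Omega(g^{2d-2}E_k). \qquad∎
$$

*Proof of Corollary A.7.* For the lower bound, we may assume $K\ge2d$. Apply Claim A.3 to the constant function $x=-1$, with $k=0$, $B=\emptyset$, and $w=\lfloor K/2\rfloor$. It gives $E_w\ge\frac12(w/d)^d$, and Theorem A.6 yields $\mathsf{nperm}_K(V)=\Omega(K^{2d-2})$.

If $n\le(d+1)K$, Theorem A.1 gives the matching upper bound. Otherwise, place $K$ items near each vertex of a simplex and all remaining items near its center, generically. Under any nonzero query, the $K$ items near some vertex beat all the central items. Hence $\mathsf{nperm}_K(V)\le N((d+1)K,K,d)=O(K^{2d-2})$. ∎

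*Proof of Corollary A.8.* For $1/n\le p\le1$, sample each item independently with probability $p$. The expected number of $0$-facets of the sample is
$$
G(p)=\mathbb E\sum_yp^d(1-p)^{\operatorname{level}(y)},
$$
where $y$ ranges over the facets of all levels.

We have $G(p)=\Theta(\psi(pn))$. For the lower estimate, the sample size $X$ is at least $\max\{d+1,pn/2\}$ with probability $\Omega(1)$. For the upper estimate, $\psi(r)=O\big((1+r/(pn))^a\,\psi(pn)\big)$ for some constant $a$, and $X/(pn)$ has bounded $a$-th moment.

Taking $p=1/k$ gives $\mathbb E[E_k]=O(k^d\psi(n/k))$ for $2\le k\le n$. Since $\psi$ is nondecreasing and $E_k=E_n$ for $k>n$,
$$
\mathbb E[E_k]=O\big(k^d\psi(n/K)\big)\qquad\text{for all }k\ge K. \tag{7}
$$
Theorem A.2 now gives the upper bound.

For the lower bound, let $\lambda\ge2d$ be a large constant. If $K<\lambda$, use Theorem A.6 with $k=0$ and $\mathbb E[E_0]=\Theta(\psi(n))$. Otherwise, take $p=\lambda/K$. Group the facets of level greater than $K/2$ into the ranges $(2^{i-1}K,2^iK]$ for $i\ge0$. By (7), their contribution to $G(p)$ is at most
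$$
O(\psi(n/K))\sum_{i\ge0}(2^i\lambda)^de^{-2^{i-1}\lambda}.
$$
On the other hand, $G(p)=\Omega(\psi(n/K))$, and neither hidden constant depends on $\lambda$. For sufficiently large $\lambda$, this contribution is thus at most $G(p)/2$. It follows that $\mathbb E[E_{\lfloor K/2\rfloor}]\ge p^{-d}G(p)/2=\Omega(K^d\psi(n/K))$, and Theorem A.6 completes the proof. ∎

## References

[1] N. Alon and E. Győri. The number of small semispaces of a finite set of points in the plane. *J. Combin. Theory Ser. A* 41, 1986.

[2] K. Bangachev, G. Bresler, J. Kogan, and Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

[3] I. Bárány, A. Hubard, and J. Jerónimo. Slicing convex sets and measures by a hyperplane. *Discrete Comput. Geom.* 39, 2008.

[4] C. Buchta, J. Müller, and R. F. Tichy. Stochastical approximation of convex bodies. *Math. Ann.* 271, 1985.

[5] F. Castillo and J.-P. Labbé. Lineup polytopes of product of simplices. arXiv:2306.00082, 2023.

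[6] B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.* 4, 1989.

[7] K. L. Clarkson. A randomized algorithm for closest-point queries. *SIAM J. Comput.* 17, 1988.

[8] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 1989.

[9] T. M. Cover. The number of linearly inducible orderings of points in $d$-space. *SIAM J. Appl. Math.* 15, 1967.

[10] M. de Berg and O. Schwarzkopf. Cuttings and applications. *Int. J. Comput. Geom. Appl.* 5, 1995.

[11] C. Fan and B. Raichel. Linear expected complexity for directional and multiplicative Voronoi diagrams. arXiv:2004.09385, 2020.

[12] J. Fox, J. Pach, and A. Suk. A polynomial regularity lemma for semi-algebraic hypergraphs and its applications in geometry and property testing. *SIAM J. Comput.* 45, 2016. arXiv:1502.01730.

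[13] D. Gale. Neighborly and cyclic polytopes. *Proc. Sympos. Pure Math.* 7, 1963.

[14] B. Gonska and G. M. Ziegler. Inscribable stacked polytopes. *Adv. Geom.* 13, 2013.

[15] R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statist. Neerlandica* 34, 1980.

[16] S. Kakutani. A generalization of Brouwer's fixed point theorem. *Duke Math. J.* 8, 1941.

[17] J. Matoušek. Reporting points in halfspaces. *Comput. Geom.* 2, 1992.

[18] P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika* 17, 1970.

[19] N. Ohsaka and R. Togashi. Curse of "low" dimensionality in recommender systems. *SIGIR*, 2023. arXiv:2305.13597.

[20] A. Padrol and E. Philippe. Sweeps, polytopes, oriented matroids, and allowable graphs of permutations. arXiv:2102.06134, 2021.

[21] H. Raynaud. Sur l'enveloppe convexe des nuages de points aléatoires dans $\mathbb R^n$. I. *J. Appl. Probab.* 7, 1970.

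[22] B. Rozonoyer et al. Autoregressive ranking: Bridging the gap between dual and cross encoders. arXiv:2601.05588, 2026.

[23] R. Seidel. Backwards analysis of randomized geometric algorithms. In *New Trends in Discrete and Computational Geometry*, Springer, 1993.

[24] Z. Wang et al. $\mathbb R^{2k}$ is theoretically large enough for embedding-based top-$k$ retrieval. arXiv preprint, 2026.

[25] O. Weller, M. Boratko, I. Naim, and J. Lee. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038, 2025.
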